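\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\oX}{\overline{X}}

\title{Stackelberg Independence in a Single Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hinnosaar (2021) proved that demand is linear if, at every marginal cost, every number of quantity leaders behaves in the same way against every number of followers. I show that one comparison is enough when demand is smooth. Firms are identical, demand has a finite choke price and a negative slope, and equilibria are interior and continuous in cost. Fix any number of leaders and any two numbers of followers. If the leaders' output is the same in the two games at every cost, and demand is sufficiently smooth near zero output, then demand is linear at all prices that these games reach. I find the exact order of smoothness required. For monopoly against Stackelberg duopoly, five continuous derivatives suffice and four do not. If the leaders' output is the same with zero, one, and two followers, two continuous derivatives suffice.
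\end{abstract}

\emph{JEL}: C72, D43, L13

\emph{Keywords}: Stackelberg independence, linear demand, demand curvature

\section{Introduction}

Suppose that an incumbent builds the same capacity whether or not it expects one rival to follow. What does this reveal about demand? With linear demand, the incumbent behaves in this way at every level of the common marginal cost. Are there other demand curves with this property?

\citet{H21} calls a model \emph{Stackelberg independent} if leaders' quantities do not depend on who follows them. His Proposition 3 shows that this property forces demand to be linear.\footnote{Numbers of results refer to the March 2019 version, arXiv:1903.04060.} Its hypothesis covers all marginal costs, all numbers of leaders, and all numbers of followers, and its proof sends both numbers to infinity. It therefore leaves open whether non-linear demand can generate independence in markets with a bounded number of firms.

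In this paper, I replace the infinite family of games by any two of them with the same number of leaders. Demand has a finite choke price and a negative slope, and equilibria are interior and move continuously with cost. Suppose that $\ell$ leaders produce the same quantity against $a$ followers as against $b>a$ followers, at every cost. The main result (Proposition \ref{P:one}) says that if demand is of class $C^r$ near zero output, with $r$ above an explicit threshold $r^*(\ell,a,b)$, then it is linear at all prices that the two games reach.

The result is sharp for every $(\ell,a,b)$. The range of prices cannot be enlarged, and there are strictly convex and strictly concave demand functions of class $C^{r^*}$ for which the two quantities always agree (Proposition \ref{P:sharp}). In the opening example, $r^*\approx4.05$.

The reason is that independence makes the curvature of demand at each point a positively weighted sum of its curvature at smaller outputs. Near zero output, only one power of output is consistent with these weights. An arithmetic argument shows that its exponent is never an integer, so a Taylor expansion cannot produce it. Smooth demand must then be linear near zero, and linearity spreads outward as the cost falls.

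Two further results complete the picture. Comparing zero, one, and two followers removes the need for extra smoothness (Proposition \ref{P:two}). Alternatively, a single positive cost is enough if demand is analytic and the leaders' output is the same for infinitely many numbers of followers. For demand that is merely $C^\infty$, no finite set of positive costs is enough (Proposition \ref{P:cost}).

The model with several leaders and followers has been studied by \citet{S84} and \citet{D90}. Independence under particular demand specifications appears in \citet{AE92} and \citet{JMS11}. \citet{CL08} relate curvature to a different coincidence, that of Stackelberg and Cournot outcomes with the same number of firms. The closest result is Hinnosaar's, and I know of no earlier converse that uses finitely many market structures.

On the technical side, I use the inverted best responses of \citet{H18}. The idea of tracing a functional equation back to zero output is present in the proof of \citet{H21}. The non-linear examples are built by the classical parameterization method for invariant manifolds \citep[see][]{CFL03}, and Proposition \ref{P:two} uses the Wiener--Gelfand theory of convolution equations.

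Section \ref{S:model} describes the model. Section \ref{S:curv} derives the curvature identity and the threshold. Section \ref{S:nec} contains the main results, and Section \ref{S:disc} discusses their limits. Appendix \ref{A} collects the proofs.

\section{The Model}\label{S:model}

In the game $(\ell,n)$, first $\ell\ge1$ leaders choose quantities simultaneously. Then $n\ge0$ followers observe the leaders' total and choose simultaneously. Firm $i$ earns $x_i(P(X)-c)$, where $X$ is total output.

Inverse demand $P$ is continuous and equals zero exactly on $[\oX,\infty)$, where $0<\oX<\infty$. It is $C^1$ on $[0,\oX)$ with $P'<0$ there, and $C^2$ on $(0,\oX)$. Costs range over $c\in(0,P(0))$, and $\oX_c=P^{-1}(c)$ is the competitive quantity. For non-integer $r$, class $C^r$ means that the derivative of order $\lfloor r\rfloor$ is H\"older continuous with exponent $r-\lfloor r\rfloor$.

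\subsection{Equilibria}

Define
\[
g(X,c)=-\frac{P(X)-c}{P'(X)},\qquad \rho(X)=-\frac{P''(X)}{P'(X)} .
\]
I call $\rho$ the curvature. With primes denoting derivatives in $X$, we have $g'=-1+g\rho$.

At an interior outcome each follower produces $g$, so the leaders' total is $X-ng$. Each leader's first-order condition is $x=g(1-ng')$. Thus
\begin{equation}\label{E:foc}
X=\ell x+ng,\qquad x=(1+n)g-ng^2\rho .
\end{equation}
Write $N_n=(\ell+1)(n+1)$ and $y_n=1-1/N_n$. Eliminating $x$ gives
\begin{equation}\label{E:eq}
X=(N_n-1)g-\ell n g^2\rho .
\end{equation}
With linear demand, $X=y_n\oX_c$ and $x=\oX_c/(\ell+1)$.

Let $x_n(c)$ denote a leader's equilibrium output and $X_n(c)$ the total. Throughout, I assume that the games being compared are \emph{regular}: for each $c$, we have $x_n(c)>0$ and $X_n(c)<\oX_c$, conditions \eqref{E:foc} hold, and $X_n$ is continuous in $c$.\footnote{Continuity is automatic if \eqref{E:eq} has only one root in $(0,\oX_c)$. As $c_j\to c$, a limit point of $X_n(c_j)$ cannot be $0$, because $X\ge g$ by \eqref{E:foc}. By \eqref{E:eq}, it cannot be $\oX_c$. Hence it is that root.} For the examples in Propositions \ref{P:sharp} and \ref{P:cost}, I prove regularity and global optimality.

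\subsection{Comparisons}

\begin{definition}[Comparison]
Let $\ell\ge1$ and $0\le a<b$ be integers. Demand \emph{passes the comparison} $(\ell,a,b)$ if $x_a(c)=x_b(c)$ for all $c\in(0,P(0))$.
\end{definition}

Proposition 3 of \citet{H21} assumes that demand passes every comparison.

\section{Curvature and Stackelberg Independence}\label{S:curv}

\subsection{An Identity}

Conditions \eqref{E:foc} imply
\begin{equation}\label{E:x}
(\ell+1)x=X+g-ng^2\rho .
\end{equation}
The derivative of $X+g$ is $g\rho$. Subtracting \eqref{E:x} for one game from \eqref{E:x} for the other therefore gives the following.

\begin{lemma}[Curvature Identity]\label{L:id}
Write $g_n=g(X_n(c),c)$. Then $x_a(c)=x_b(c)$ if and only if
\begin{equation}\label{E:id}
b\,g_b^2\,\rho(X_b)=a\,g_a^2\,\rho(X_a)+\int_{X_a}^{X_b}g(X,c)\rho(X)\,dX .
\end{equation}
\end{lemma}

\subsection{The Threshold}

Divide \eqref{E:id} by $bg_b^2$, put $t=X/X_b$, and evaluate the weights at linear demand. The result is the positive measure
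\[
\mu(dt)=\frac{(N_b-1)^2}{b}\left[a\Big(\frac1{y_b}-\tau\Big)^2\delta_\tau(dt)+\Big(\frac1{y_b}-t\Big)\mathbf 1_{[\tau,1]}(t)\,dt\right],\qquad \tau=\frac{y_a}{y_b},
\]
where $\delta_\tau$ is a unit mass at $\tau$. Its moments are
\begin{equation}\label{E:M}
M(\theta)=\int t^\theta\mu(dt)=\frac{N_b^2}{b\,y_b^\theta}\left[\frac{a\,y_a^\theta}{N_a^2}+\int_{y_a}^{y_b}(1-y)y^\theta\,dy\right].
\end{equation}
On the real line, $M$ is continuous and decreases strictly from $\infty$ to $0$. Let $\theta^*$ be the real solution of $M(\theta)=1$, and define
\[
r^*=r^*(\ell,a,b)=\theta^*+2 .
\]

\begin{proposition}[The Threshold]\label{P:threshold}
For every comparison, $N_a+1<r^*<N_b+1$, and $r^*$ is not an integer.
\end{proposition}

For example, in the comparison $(1,0,1)$ of monopoly with Stackelberg duopoly,
\[
M(\theta)=16\int_{1/2}^{3/4}(1-y)\Big(\frac{4y}3\Big)^\theta dy,\qquad M(2)=\frac{109}{108},\qquad M(3)=\frac{38}{45}.
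\]
Hence $4<r^*<5$. Numerically, $r^*\approx4.05$.

\section{Necessary Conditions}\label{S:nec}

\subsection{One Comparison}

\begin{proposition}[One Comparison Implies Linearity]\label{P:one}
Suppose that $P$ passes the comparison $(\ell,a,b)$ and is of class $C^r$ on some interval $[0,\delta]$, where $r>r^*(\ell,a,b)$. Then
\[
P(X)=P(0)+P'(0)X\qquad\text{whenever } P(X)\ge P(0)/N_b .
\]
In particular, if $P$ is real analytic on $[0,\oX)$ and passes one comparison, it is linear on $[0,\oX]$.
\end{proposition}

The equilibrium price in the game $(\ell,b)$ is then $c+(P(0)-c)/N_b$, so the conclusion covers every price that either game reaches.

The proof has three steps. If the Taylor expansion of $\rho$ at zero began with a term $\beta X^j$, then \eqref{E:id} would give $M(j)=1$, which Proposition \ref{P:threshold} excludes. So $\rho$ vanishes at zero to an order above $\theta^*$, and on such functions \eqref{E:id} acts as a contraction, which forces $\rho=0$ near zero. Finally, Gronwall's inequality extends this to the whole range.

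\subsection{Non-Linear Examples}

\begin{proposition}[Sharpness]\label{P:sharp}
For every comparison $(\ell,a,b)$, there are demand functions of each of the following kinds that pass it:
\begin{enumerate}
\item[(i)] strictly convex ones and strictly concave ones, of class $C^{r^*}$ on $[0,\oX]$ and real analytic on $(0,\oX]$;
\item[(ii)] $C^\infty$ ones that are non-linear on any prescribed open interval of prices in $(0,P(0)/N_b)$.
\end{enumerate}
For these functions, every two-period game is regular and has a unique pure-strategy subgame-perfect outcome at every $c\in(0,P(0))$.
\end{proposition}

The functions in (i) have curvature $\rho(X)\sim\varepsilon X^{\theta^*}$ near zero, with higher-order terms chosen so that \eqref{E:id} holds exactly. Thus there is a strictly concave $C^4$ demand curve under which a leader with one follower produces the monopoly quantity at every positive cost. By Proposition \ref{P:one}, the model contains no such $C^5$ curve.

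\subsection{Two Comparisons}

The exponent $\theta^*$ depends on the comparison, which suggests that a second comparison should eliminate the exceptions. The next result uses only the assumptions of Section \ref{S:model}. In particular, it does not assume that $P''$ is bounded near zero.

\begin{proposition}[Two Comparisons]\label{P:two}
Suppose that $P$ passes $(\ell,0,1)$ and $(\ell,0,d)$ for some $\ell\ge1$ and $d\ge2$. Then $P(X)=P(0)+P'(0)X$ whenever $P(X)\ge P(0)/N_d$.
\end{proposition}

With $\ell=1$ and $d=2$, the hypothesis involves at most three firms. The additional work in the proof is to exclude curvature that oscillates as output goes to zero.

\subsection{One Cost}

Variation in the number of followers can partly replace variation in cost.

\begin{proposition}[One Cost]\label{P:cost}
\leavevmode
\begin{enumerate}
\item[(i)] Fix $\ell$ and $c\in(0,P(0))$. Suppose that $x_n(c)$ is the same for all $n$ in an infinite set $\mathcal N$. Then $P''(\oX_c)=0$. If $P$ is convex or concave on $[X_n(c),\oX_c]$ for some $n\in\mathcal N$, it is linear there. If $P$ is real analytic on $(0,\oX)$, it is linear on $[0,\oX]$.
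\item[(ii)] For every finite set $C\subset(0,1)$, there is a non-linear $C^\infty$ demand function with $P(0)=1$ such that all two-period games are regular and $x_n(c)=(1-c)/(\ell+1)$ for all $\ell$, $n$, and $c\in C$.
\end{enumerate}
\end{proposition}

Part (i) uses neither $P'(0)<0$ nor continuity of equilibria in $c$. Applied to a dense set of costs, it gives linearity on all of $[0,\oX]$. This is the full conclusion of Hinnosaar's Proposition 3, obtained from a single value of $\ell$.

The restriction $c>0$ matters in (i). In the demand family of \citet{AE92}, with $P(X)=(1-X)^\beta$ and $c=0$, conditions \eqref{E:foc} give $x_n=1/(\ell+\beta)$ for all $n$.

\subsection{Zero Initial Slope}

The assumption $P'(0)<0$ excludes curves such as $1-X^2$. These are not exceptions.

\begin{proposition}[Zero Initial Slope]\label{P:flat}
In place of $P'(0)<0$, suppose that $P$ is $C^\infty$ on some $[0,\delta]$ and that its first non-zero derivative at $0$ has order $k\ge2$. Then $P$ passes no comparison.
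\end{proposition}

\section{Discussion}\label{S:disc}

The link between independence and linear demand does not rely on large markets. Within the model of Section \ref{S:model}, if a $C^\infty$ demand curve is not linear over the prices that two market structures reach, then the leaders' outputs in those structures differ at some cost. With less smoothness, curved demand can imitate linear demand exactly in one comparison, but not in the two comparisons of Proposition \ref{P:two}.

Several cases remain outside the analysis. I have considered only two-period games. The results on one and two comparisons do not cover equilibria that jump as the cost changes, an infinite choke price, or demand whose derivatives all vanish at zero. I also do not know whether Proposition \ref{P:two} holds for every three numbers of followers.

\appendix
\section{Proofs}\label{A}

\subsection{Proof of proposition \ref{P:threshold}}

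\begin{proof}
For real $\theta$, put $\gamma=\theta+1$ and
\[
J_\theta(y)=(y-y_0)(1-y)y^\theta+\int_y^1(1-s)s^\theta\,ds .
\]
Since $(y_n-y_0)(1-y_n)=n/N_n^2$, equation \eqref{E:M} gives
\begin{equation}\label{E:J}
M(\theta)=1\iff J_\theta(y_a)=J_\theta(y_b).
\end{equation}
Now take $\theta=\theta^*$. We have $J_\theta'(y)=(y-y_0)y^{\theta-1}[\gamma(1-y)-1]$. By Rolle's theorem, $\gamma=1/(1-y)$ for some $y\in(y_a,y_b)$. So $N_a<\gamma<N_b$, which gives the bounds on $r^*=\gamma+1$.

Suppose that $\theta$ is an integer, so that $\theta\ge N_a\ge2$. Integration gives
\[
\gamma(\gamma+1)J_\theta(y_n)=1-\frac{y_n^\theta R_n}{N_n^2},\qquad R_n=(N_n-1)(N_n+\gamma)-n\gamma(\gamma+1)\in\mathbb Z .
\]
Write $N_b/N_a=B/A$ and $y_b/y_a=u/v$ in lowest terms. Then \eqref{E:J} becomes
\begin{equation}\label{E:dio}
v^\theta B^2R_a=u^\theta A^2R_b .
\end{equation}

\emph{Step 1: $R_a=R_b=0$.} As $u/v=(N_b-1)A/((N_a-1)B)$, the integer $u$ divides $(N_b-1)A$. The integer $B$ divides $N_b$, so it is coprime to $N_b-1$, and it is also coprime to $A$. Thus $u$ is coprime to both $B$ and $v$, and \eqref{E:dio} shows that $u^\theta$ divides $R_a$.

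Next, $1+1/v\le u/v<1/y_a=1+1/(N_a-1)$. Hence $v\ge N_a$ and $u\ge N_a+1$. By the binomial theorem,
\[
u^\theta\ge1+\theta N_a+N_a^2>(N_a-1)(N_a+\gamma)\ge R_a .
\]
If $a=0$, then $R_a>0$, which contradicts divisibility. So $a\ge1$, $N_a\ge4$, and $\gamma\ge5$. Then
\[
-R_a<a\gamma(\gamma+1)<(N_a+1)5^{\gamma-2}\le u^\theta .
\]
Therefore $R_a=0$, and $R_b=0$ by \eqref{E:dio}.

\emph{Step 2: this is impossible.} Let $L=\ell+1$. Substituting $n=N_n/L-1$ gives
\[
R_n=N_n^2-\Big(\frac{\gamma(\gamma+1)}L-\gamma+1\Big)N_n+\gamma^2 .
\]
The two roots of this quadratic are $N_a$ and $N_b$. Their product is $\gamma^2$, so $\gamma=Lk$ for an integer $k$ with $k^2=(a+1)(b+1)$. Their sum gives
\[
a+b+2=k^2-k+\frac{k+1}L>k^2-k .
\]
But $k^2$ is a product of two distinct integers that are at least $2$. Hence $k\ge4$ and $a+b+2\le2+k^2/2\le k^2-k$, a contradiction.
\end{proof}

\subsection{Proof of proposition \ref{P:one}}

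\begin{lemma}[Small Markets]\label{L:small}
Suppose that $P$ passes $(\ell,a,b)$, and that either $a=0$ or $\rho$ is bounded near $0$. Then $X\rho(X)\to0$ as $X\to0$. For all small $X>0$, there is a positive measure $\mu_X$ on $[\tau/2,1]$ with
\begin{equation}\label{E:ren}
\rho(X)=\int\rho(tX)\,\mu_X(dt).
\end{equation}
As $X\to0$, $\mu_X\to\mu$ weakly. If $a=0$, the convergence is in total variation.
\end{lemma}

\begin{proof}
Let $K=\oX_c\to0$. Since $P'$ is continuous and non-zero at $0$,
\begin{equation}\label{E:glin}
g(X,c)=(1+o(1))(K-X)\quad\text{uniformly in }X\in[0,K).
\end{equation}
If $\rho$ is bounded near $0$, then \eqref{E:eq} gives $X_n/K\to y_n$ for $n=a,b$. If $a=0$, then $X_0=\ell g_0$ gives $X_0/K\to y_0$. Equality of the leaders' outputs gives $X_b=X_0+bg_b$, so $X_b/K\to(y_0+b)/(1+b)=y_b$. In both cases $g_b/K\to1/N_b$, and \eqref{E:eq} yields $\ell bg_b^2\rho(X_b)=o(K)$. Thus $X_b\rho(X_b)\to0$.

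As a function of $K$, $X_b$ is continuous and positive and tends to $0$ with $K$. For small $X$, take the least $K$ at which $X_b=X$. This $K$ tends to $0$ with $X$, so $X\rho(X)\to0$. At the corresponding cost, \eqref{E:id} is \eqref{E:ren} with
\[
\mu_X(dt)=\frac{X^2}{bg_b^2}\left[\frac{ag_a^2}{X^2}\,\delta_{X_a/X}(dt)+\frac{g(tX,c)}X\,\mathbf 1_{[X_a/X,1]}(t)\,dt\right].
\]
Here $X_a/X\to\tau<1$, and $g(tX,c)/X\to1/y_b-t$ uniformly by \eqref{E:glin}. Both convergence claims follow.
\end{proof}

\begin{lemma}[Propagation]\label{L:prop}
If $P$ passes $(\ell,a,b)$ and is linear near $0$, then $P(X)=P(0)+P'(0)X$ whenever $P(X)\ge P(0)/N_b$.
\end{lemma}

\begin{proof}
Let $[0,Y]$ be the largest such interval of linearity, and suppose that $P(Y)>P(0)/N_b$. Put $\xi_n(c)=y_n(P(0)-c)/|P'(0)|$, and define $c_n$ by $\xi_n(c_n)=Y$. Then $c_b>0$ and $c_a<c_b$.

For $n=a,b$, equation \eqref{E:eq} shows that $X_n(c)\le Y$ implies $X_n(c)=\xi_n(c)$. In particular, $X_n$ can equal $Y$ only at $c_n$. It is continuous and tends to $0$ as $c\to P(0)$. Hence, for positive costs, $X_n(c)=\xi_n(c)$ if $c\ge c_n$, and $X_n(c)>Y$ if $c<c_n$.

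For $c$ slightly below $c_b$ we thus have $X_a<Y<X_b$, and the values of $X_b$ cover an interval $(Y,Y+\delta)$. Identity \eqref{E:id} reduces to $bg_b^2\rho(X_b)=\int_Y^{X_b}g\rho$. Since $g$ is continuous and positive near $(Y,c_b)$, there is a constant $C$ with $|\rho(X)|\le C\int_Y^X|\rho|$ on that interval. Gronwall's inequality gives $\rho=0$ there, contradicting the choice of $Y$.
\end{proof}

\begin{proof}[Proof of the proposition]
Decreasing $r$ if necessary, assume that $\lambda=r-2>\theta^*$ is not an integer. The function $\rho$ is $C^\lambda$ near $0$, so Lemma \ref{L:small} applies. By Taylor's theorem, either $\rho(X)=\beta X^j+o(X^j)$ for some integer $j\ge0$ and $\beta\ne0$, or $\rho(X)=O(X^\lambda)$.

In the first case, divide \eqref{E:ren} by $\beta X^j$ and let $X\to0$. This gives $M(j)=1$, contrary to Proposition \ref{P:threshold}.

In the second case, choose $q$ with $M(\lambda)<q<1$. For small $\delta$, we have $\int t^\lambda\mu_X(dt)\le q$ for all $X\le\delta$, and $S=\sup_{0<X\le\delta}|\rho(X)|/X^\lambda$ is finite. Equation \eqref{E:ren} gives $S\le qS$, so $S=0$. Lemma \ref{L:prop} completes the proof. The last statement follows by analytic continuation.
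\end{proof}

\subsection{Proof of proposition \ref{P:sharp}}

\begin{lemma}[Nearly Linear Demand]\label{L:near}
Suppose that $\oX\le1$ and $\rho\in C^1[0,\oX]$, with $|\rho|,|\rho'|\le1/10$. Then for all $\ell$, $n$, and $c\in(0,P(0))$, equation \eqref{E:eq} has exactly one root in $(0,\oX_c)$. This root gives the unique pure-strategy subgame-perfect outcome, and the game is regular.
\end{lemma}

\begin{proof}
Let $K=\oX_c$. On $[0,K)$ we have $0<g=\int_X^KP'(s)/P'(X)\,ds\le e^{1/10}$. So $|g\rho|\le1/4$, $|g^2\rho'|\le1/4$, and $g'\le-3/4$. The function $H=(1+n)g-ng^2\rho$ is positive there, and
\[
H'=g'(1+n-2ng\rho)-ng^2\rho'\le-\tfrac34\big(1+\tfrac n2\big)+\tfrac n4<0 .
\]
Thus $X-ng-\ell H$ increases strictly from a negative value at $0$ to $K$ at $K$. Its root is unique and continuous in $c$.

If the leaders' total $Z$ is at least $K$, the followers produce nothing. In either period, the movers cannot in equilibrium take cumulative output from below $K$ to $K$ or more. Above $K$ an active firm makes a loss, and at $K$ it gains by producing slightly less. When cumulative output stays below $K$, every mover can earn a positive profit and is therefore active.

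A follower's log profit has derivative $1/x_i-1/g(X,c)$, which is strictly decreasing in $x_i$. So for $Z<K$ the unique continuation has total output $X(Z)$ given by $X-ng=Z$. This function is increasing, with $X'(Z)=g/H$. A leader's log profit then has derivative $1/x_i-1/H(X(Z))$, which is also strictly decreasing in $x_i$. Hence \eqref{E:foc} is necessary and sufficient for equilibrium.
\end{proof}

\begin{proof}[Proof of the proposition]
For (ii), normalize $P(0)=1$. Add to $1-X$ a small non-zero $C^\infty$ bump, supported on outputs corresponding to the prescribed prices. These outputs exceed $y_b$. For $n=a,b$, the output $y_n(1-c)$ still solves \eqref{E:eq}, so Lemma \ref{L:near} gives $x_n=(1-c)/(\ell+1)$.

For (i), let $\gamma=\theta^*+1$. By Proposition \ref{P:threshold}, $\gamma>2$.

\emph{Step 1: the identity in units of $X_b$.} Let $\Omega\subset\mathbb C$ be the closed disc with diameter $[\tau/2,1]$. Let $\mathcal A$ be the space of functions continuous on $\Omega$ and holomorphic in its interior, with the supremum norm. For $f\in\mathcal A$ near $0$, define a number $h$, a function $G\in\mathcal A$, and a point $s\in\Omega$ successively by
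\begin{gather}
1=(N_b-1)h-\ell bh^2f(1),\label{E:h}\\
G'=-1+Gf,\qquad G(1)=h,\label{E:G}\\
s=(N_a-1)G(s)-\ell aG(s)^2f(s).\label{E:s}
\end{gather}
At $f=0$ the solution is $h=1/(N_b-1)$, $G(t)=1/y_b-t$, and $s=\tau$. Both scalar roots are simple, $\tau$ is interior to $\Omega$, and the linear equation \eqref{E:G} is solved by variation of constants. By the implicit function theorem, $h$, $G$, and $s$ are locally unique and depend holomorphically on $f$. If $f$ is real on the real diameter, so is $G$, and $h$ and $s$ are real. Define
\[
E(f)=\frac1{bh^2}\left[aG(s)^2f(s)+\int_s^1G(t)f(t)\,dt\right].
\]
This functional is holomorphic near $0$, with $E(0)=0$ and derivative $f\mapsto\int f\,d\mu$ at $0$. So $E(f)=\int f\,d\mu+Q(f)$, where $Q(0)=0$ and, near $0$,
\begin{equation}\label{E:Q}
|Q(f)-Q(\tilde f)|\le C\,(\|f\|+\|\tilde f\|)\,\|f-\tilde f\| .
\end{equation}

\emph{Step 2: a fixed point.} Let $\mathcal B$ be the real Banach space of functions $\psi$ that are holomorphic on $|w|<1$, real on the real axis, and have finite norm $\|\psi\|=\sup|\psi(w)|/|w|^2$. Take a small real $\varepsilon\ne0$. For $\|\psi\|\le|\varepsilon|/2$, set
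\[
\varphi(w)=\varepsilon w+\psi(w),\qquad f_w(t)=\varphi(t^\gamma w)/t\quad(t\in\Omega),
\]
using the principal branch of $t^\gamma$. Since $|t|\le1$ on $\Omega$, the map $w\mapsto f_w\in\mathcal A$ is holomorphic and $\|f_w\|\le\frac32|\varepsilon||w|$. Replacing $\psi$ by $\tilde\psi$ changes $f_w$ by at most $\|\psi-\tilde\psi\||w|^2$.

Because $M(\gamma-1)=1$, the equation $f_w(1)=E(f_w)$ is equivalent to
\begin{equation}\label{E:fix}
\psi(w)=\int\frac{\psi(t^\gamma w)}t\,\mu(dt)+Q(f_w).
\end{equation}
The first term on the right is a linear operator on $\mathcal B$ of norm at most $M(2\gamma-1)<1$. By \eqref{E:Q}, the second term lies in $\mathcal B$, has norm $O(\varepsilon^2)$, and has Lipschitz constant $O(|\varepsilon|)$ in $\psi$. For small $\varepsilon$, the right side is therefore a contraction of the ball $\|\psi\|\le|\varepsilon|/2$ into itself. Its fixed point satisfies $f_w(1)=E(f_w)$ for all $|w|<1$.

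\emph{Step 3: the demand function.} Let $\oX=1/2$, and on $[0,\oX]$ put
\[
\rho(X)=\frac{\varphi(X^\gamma)}X,\qquad P(X)=\int_X^{1/2}\exp\Big(-\int_0^z\rho\Big)dz .
\]
Since $|\psi(w)|\le|\varepsilon||w|/2$, the curvature has the sign of $\varepsilon$ for all $X>0$. So $P$ is strictly convex or strictly concave, as desired. The derivative $P'$ is a power series in $X^\gamma$ that converges for $X<1$. Hence $P'$ is of class $C^\gamma$ on $[0,1/2]$ and analytic away from $0$, and $P$ is of class $C^{r^*}$. The Taylor coefficients of $\varphi$ are bounded by $|\varepsilon|$ and $\gamma>2$, so $\rho$ is $C^1$ on $[0,1/2]$ with norm $O(|\varepsilon|)$. Thus Lemma \ref{L:near} applies.

Fix $c$, and let $X=X_b(c)$ and $w=X^\gamma$. Then $f_w(t)=X\rho(tX)$ for real $t\in\Omega$. By \eqref{E:eq}, the number $g_b/X$ solves \eqref{E:h} for $f=f_w$ and lies within $O(|\varepsilon|)$ of $1/(N_b-1)$, uniformly in $c$. So it equals $h$. The function $t\mapsto g(tX,c)/X$ solves \eqref{E:G}, so it equals $G$. Equation \eqref{E:s} now says that $sX\in(0,X)$ solves \eqref{E:eq} for $n=a$, and uniqueness gives $sX=X_a(c)$. Finally, $f_w(1)=E(f_w)$ is exactly \eqref{E:id}. By Lemma \ref{L:id}, $x_a(c)=x_b(c)$.
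\end{proof}

\subsection{Proof of proposition \ref{P:two}}

Write $\hat k(z)=\int_0^\infty k(v)e^{-zv}dv$. I use the following classical fact. If $k,k'\in L^1[0,\infty)$ and the functions $1-\hat k$ and $1-\hat k'$ have no common zero with $\operatorname{Re}z\ge0$, then there are finite complex measures $\nu,\nu'$ on $[0,\infty)$ such that
\begin{equation}\label{E:bez}
\nu*(\delta_0-k)+\nu'*(\delta_0-k')=\delta_0 .
\end{equation}
(Here the prime is only a label.) Indeed, the maximal ideals of the convolution algebra $\mathbb C\delta_0\oplus L^1[0,\infty)$ are the kernels of evaluation of the Laplace transform at points of the closed right half-plane and at infinity \citep[Chapter III]{GRS64}. No maximal ideal contains both elements, so they generate the algebra.

\begin{proof}
Let $u(s)=e^s\rho(e^s)$ and $U(s)=\sup_{s'\le s}|u(s')|$. By Lemma \ref{L:small}, $U(s)$ is finite for all sufficiently negative $s$. For $b\in\{1,d\}$, define
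\[
k_b(v)=\frac{(N_b-1)^2}b\Big(\frac1{y_b}-e^{-v}\Big)\quad\text{for }0\le v\le\log\frac{y_b}{y_0},
\]
and $k_b(v)=0$ otherwise. Multiply \eqref{E:ren} by $X=e^s$ and substitute $t=e^{-v}$. Convergence in total variation gives
\begin{equation}\label{E:conv}
|u(s)-(k_b*u)(s)|\le\eta(s)U(s),\qquad b\in\{1,d\},
\end{equation}
where $\eta$ is non-decreasing and $\eta(s)\to0$ as $s\to-\infty$. Moreover, $\hat k_b(z)$ equals $M(z-1)$ for the comparison $(\ell,0,b)$.

There is no real $z$ with $\hat k_1(z)=\hat k_d(z)=1$. Otherwise \eqref{E:J} would give $J_{z-1}(y_0)=J_{z-1}(y_1)=J_{z-1}(y_d)$. Proposition \ref{P:threshold}, applied to $(\ell,0,1)$ and $(\ell,1,d)$, would then give $z<N_1<z$.

Next, I show that $\hat k_1(z)\ne1$ if $z=\alpha+i\omega$ with $\alpha\ge0$ and $\omega\neq0$. By conjugation, assume $\omega>0$. The support of $k_1$ is $[0,\Delta]$ with $\Delta=\log(1+\frac1{2\ell})<\frac1{2\ell}$. On this interval $k_1$ is positive, concave, and increasing, with $k_1(\Delta)=2(2\ell+1)<3/\Delta$. So $\kappa(v)=k_1(v)e^{-\alpha v}$ is log-concave and bounded by $3/\Delta$.

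If $\omega\Delta\le\pi$, then $\operatorname{Im}\hat k_1(z)=-\int\kappa(v)\sin(\omega v)\,dv<0$. If $\omega\Delta>\pi$, then every interval $I\subset[0,\Delta]$ satisfies $\int_I\cos(\omega v)\,dv\le\Delta/\pi$. This is because the integral is at most $1/\omega$ when $\omega\Delta\le2\pi$, and at most $2/\omega$ always. The sets $\{\kappa>\lambda\}$ are intervals, so
\[
\operatorname{Re}\hat k_1(z)=\int_0^{3/\Delta}\int_{\{\kappa>\lambda\}}\cos(\omega v)\,dv\,d\lambda\le\frac3\pi<1 .
\]

Thus \eqref{E:bez} holds for $k_1$ and $k_d$. Convolve it with $u$, which is bounded and continuous on a left half-line. By \eqref{E:conv},
\[
U(s)\le(\|\nu\|+\|\nu'\|)\,\eta(s)\,U(s).
\]
Hence $U(s)=0$ for sufficiently negative $s$, and $P$ is linear near $0$. Now apply Lemma \ref{L:prop} to $(\ell,0,d)$.
\end{proof}

\subsection{Proof of proposition \ref{P:cost}}

\begin{proof}
(i) Let $x>0$ be the common output and $K=\oX_c$. For $n\in\mathcal N$, we have $\ell x\le X_n<K$ and $ng_n=X_n-\ell x$. So $g_n\to0$ along $\mathcal N$. On $[\ell x,K]$ the function $g$ is continuous and vanishes only at $K$, so $X_n\to K$. Passing to the limit in \eqref{E:x} gives $(\ell+1)x=K$, as in Corollary 1 of \citet{H21}. Hence $ng_n\to x$.

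Since $K-X_n-g_n=\int_{X_n}^Kg\rho$, equation \eqref{E:x} now becomes
\begin{equation}\label{E:end}
ng_n^2\rho(X_n)+\int_{X_n}^Kg\rho=0\qquad\text{for all }n\in\mathcal N .
\end{equation}
As $g'(K,c)=-1$, the integral is $O(g_n^2)$. Dividing by $g_n$ and letting $n\to\infty$ gives $x\rho(K)=0$.

If $\rho$ does not change sign on $[X_n,K]$, both terms in \eqref{E:end} must vanish, and so $\rho=0$ there. If $P$ is analytic, $\rho$ does not change sign on some left neighborhood of $K$. It therefore vanishes on an interval, and hence on $(0,\oX)$.

(ii) The set $\{(1-1/N)(1-c):N=2,3,\dots,\ c\in C\}$ has countable closure, so some open interval in $(0,1)$ avoids it. Add to $1-X$ a small non-zero $C^\infty$ bump supported in that interval. For each $c\in C$, all the linear outcomes still solve \eqref{E:foc}. By Lemma \ref{L:near}, they are the equilibrium outcomes.
\end{proof}

\subsection{Proof of proposition \ref{P:flat}}

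\begin{proof}
As $X\to0$, we have $P(0)-P(X)\sim\beta X^k$ and $-P'(X)\sim k\beta X^{k-1}$ for some $\beta>0$, and $X\rho(X)\to-(k-1)$. Let $c\to P(0)$. By \eqref{E:eq}, $g_n/X_n$ converges to the positive root $h_n$ of
\[
1=(N_n-1)h+\ell n(k-1)h^2 .
\]
These roots decrease strictly in $n$, starting from $h_0=1/\ell$. By \eqref{E:foc} and the definition of $g$,
\[
\frac{x_n}{X_n}\to\frac{1-nh_n}\ell=\frac{1+kh_n}{\ell+1+\ell(k-1)h_n},\qquad \frac{P(0)-c}{\beta X_n^k}\to1+kh_n .
\]
Therefore
\[
x_n\Big(\frac\beta{P(0)-c}\Big)^{1/k}\to F(h_n),\qquad F(h)=\frac{(1+kh)^{1-1/k}}{\ell+1+\ell(k-1)h}.
\]
The derivative $F'(h)$ has the sign of $(k-1)(1-\ell h)$, so $F$ is strictly increasing on $(0,1/\ell]$. For $a<b$, it follows that $x_a(c)>x_b(c)$ at all costs close to $P(0)$.
\end{proof}

\end{document}
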